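# LINEAR FRACTIONAL VECTOR OPTIMIZATION WITH GENERAL ORDERING CONES: A DICHOTOMY FOR OPTIMALITY CONDITIONS AND CONNECTEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems with $m$ linear fractional criteria, ordered by a closed convex pointed solid cone. Fix the cone and the denominators. We prove that stationarity implies weak efficiency for all numerators and all closed convex constraint sets if and only if the cone is a product over the groups of criteria with proportional denominators. The same condition characterizes connectedness of the weakly efficient set, and of the efficient set, for all numerators and all compact convex constraint sets. This settles four questions of Huong and Yen. If the condition fails and $m$ variables are added, then the weakly efficient sets over compact convex sets have exactly the shapes, in Borsuk's sense, of the nonempty compact subsets of $\mathbb R^{m-1}$. In that case the cohomology of any compact polyhedron in $\mathbb R^{m-1}$ is also a direct summand of the cohomology of both solution sets over some polytope.

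**Keywords.** Connectedness; Linear fractional function; Optimality condition; Ordering cone; Shape; Vector optimization.

## 1. Introduction

*Linear fractional vector optimization problems* (LFVOPs) are nonconvex, but under the componentwise order they behave much like convex problems. Their stationary points are weakly efficient; see Malivert [1]. Over a polytope, the weakly efficient set is connected by Choo and Atkins [2], and the efficient set is connected by Yen and Phuong [3]. The theorems of Warburton [4] and Benoist [5] on quasiconcave maximization cover all compact convex constraint sets. Disconnected solution sets, such as the examples of Hoa, Phuong and Yen [6] with $m$ criteria and $m$ components, therefore require unbounded constraint sets. We refer to [7, 8] for further results and questions.

Huong and Yen [9] introduced LFVOPs with an arbitrary closed convex pointed solid ordering cone $K\subset\mathbb R^m$. Their necessary optimality condition holds in general. Their sufficient conditions [9, Theorems 3.2 and 3.3] and connectedness theorems [9, Theorems 4.2 and 4.3] assume that $K=\mathbb R^m_+$ or that all criteria are affine. Questions 1–4 of [9] ask whether this assumption can be dropped. We know of no later work answering them.

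We find the exact hypothesis and describe what happens without it. Group together the criteria whose denominators are proportional, and say that $K$ *splits* if it is a product of cones, one for each group. Our results are as follows.

- If $K$ splits, the sufficient conditions of [9] hold. If, in addition, the constraint set is compact, then the weakly efficient set has the shape of a point and the whole efficient set is connected (Theorems 3.1 and 4.1).

- If $K$ does not split, all these conclusions fail on a line segment for suitable numerators. Hence they hold for all linear fractional criteria exactly when $K$ is one of the $2^m$ coordinate orthants (Theorem 4.2 and Corollary 4.1).

- If $K$ does not split and $m$ variables are added, a single objective map realizes every nonempty compact subset of $\mathbb R^{m-1}$, up to shape, as the weakly efficient set over a compact convex set. No other shape can occur. For semialgebraic or strictly convex $K$, the realization holds up to homotopy equivalence (Theorem 5.1).

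- For the same objective map, the cohomology of any nonempty compact polyhedron in $\mathbb R^{m-1}$ is a direct summand of the cohomology of both solution sets over a suitable polytope (Theorem 5.2).

The positive results use the skew-symmetric variational inequalities of [3, 9] and a density argument of Arrow–Barankin–Blackwell type [10]. With a single denominator, the problem reduces by the Charnes–Cooper transformation [11] to a convex one, where connectedness goes back to Naccache [12]. The converse uses Lyapunov-like matrices [13]. The main new ingredient is the construction in Lemma 5.1, which needs no regularity of the cone.

Section 2 collects the tools. Sections 3 and 4 treat optimality conditions and connectedness. Section 5 contains the realization theorems, and Section 6 lists some remaining questions.

## 2. Preliminaries

An *ordering cone* is a closed convex pointed cone $K\subset\mathbb R^m$ with nonempty interior. Its dual is $K^*=\{\xi:\langle\xi,v\rangle\ge0\ \forall v\in K\}$. We write $y\le_K y'$ if $y'-y\in K$, and $y<_Ky'$ if $y'-y\in\operatorname{int}K$. Fix $v^0\in\operatorname{int}K$ and put
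$$\Lambda=\{\xi\in K^*:\langle\xi,v^0\rangle=1\},\qquad \gamma(y)=\min_{\xi\in\Lambda}\langle\xi,y\rangle .$$
The set $\Lambda$ is compact and convex, and $\operatorname{ri}\Lambda=\Lambda\cap\operatorname{int}K^*$. The function $\gamma$ is concave, $K=\{\gamma\ge0\}$, $\operatorname{int}K=\{\gamma>0\}$, and $\gamma(y+sv^0)=\gamma(y)+s$.

Let $f=(f_1,\dots,f_m)$, where
$$f_i=h_i/g_i,\qquad h_i(x)=a_i^Tx+\alpha_i,\qquad g_i(x)=b_i^Tx+\beta_i .$$
Assume that $\Omega=\{x\in\mathbb R^n:g_i(x)>0\ \forall i\}$ is nonempty. For a nonempty closed convex set $\Delta\subset\Omega$, consider
$$\min{}_K\{f(x):x\in\Delta\}.\tag{2.1}$$

**Definition 2.1.** A point $x\in\Delta$ is *efficient* if $y\in\Delta$ and $f(y)\le_Kf(x)$ imply $f(y)=f(x)$. It is *weakly efficient* if no $y\in\Delta$ satisfies $f(y)<_Kf(x)$. The corresponding sets are denoted by $E$ and $E^w$, or by $E(\Delta)$ and $E^w(\Delta)$.

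The fibres of $f|_\Delta$ are convex, since they are cut out by affine equations. Let $Q_x$ be the Jacobian of $f$ at $x$, and let $D_x=\operatorname{diag}(g_i(x))$. By [9, Lemma 2.1],
$$f(y)-f(x)=D_y^{-1}D_xQ_x(y-x)\qquad(x,y\in\Omega).\tag{2.2}$$
Put
$$S(\xi)=\{x\in\Delta:\langle\xi,Q_x(y-x)\rangle\ge0\ \ \forall y\in\Delta\},\qquad E_0=\bigcup_{\xi\in\operatorname{ri}\Lambda}S(\xi).$$
The necessary condition [9, Theorem 3.1] states that, for every problem (2.1),
$$E^w\subset\bigcup_{\xi\in\Lambda}S(\xi).\tag{2.3}$$

Partition $\{1,\dots,m\}$ into *blocks*, placing two indices in the same block when their denominators are proportional. After multiplying each pair $h_i,g_i$ by a positive constant, we may and do assume that the criteria in a block $J$ have the same denominator $g_J(x)=b_J^Tx+\beta_J$. Let $P_J:\mathbb R^m\to\mathbb R^m$ be the projection onto the coordinates in $J$.

**Definition 2.2.** The cone $K$ *splits* (with respect to $g_1,\dots,g_m$) if $P_JK\subset K$ for every block $J$. Equivalently, $K$ is the direct sum of the cones $P_JK$.

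If $K$ splits, so does $K^*$, and each $D_x$ with $x\in\Omega$ maps $K$ onto $K$ and $K^*$ onto $K^*$.

A matrix $C$ is *Lyapunov-like* on $K$ if $\langle\xi,Cv\rangle=0$ whenever $v\in K$, $\xi\in K^*$ and $\langle\xi,v\rangle=0$; see [13].

**Lemma 2.1.** *If $K$ does not split, there are $x^0\in\Omega$ and $d\ne0$ such that*
$$C=\operatorname{diag}\big(b_i^Td/g_i(x^0)\big)$$
*satisfies $\|C\|\le1$ and is not Lyapunov-like on $K$.*

*Proof.* The norm bound can be arranged by scaling $d$. Suppose that all matrices of this form are Lyapunov-like. Take orthogonal vectors $v\in K$ and $\xi\in K^*$, and set $\mu_J=\langle\xi,P_Jv\rangle$. Then $\sum_J\mu_J=0$ and $\sum_J\mu_Jb_J/g_J=0$ on $\Omega$. Clearing denominators gives the polynomial identity
$$\sum_J\mu_Jb_J\prod_{J'\ne J}g_{J'}=0\quad\text{on }\mathbb R^n.$$
If $b_J\neq0$, the hyperplane $\{g_J=0\}$ contains a point where no other $g_{J'}$ vanishes, so $\mu_J=0$. At most one block has $b_J=0$. Hence all $\mu_J$ vanish, and every $P_J$ is Lyapunov-like.

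Let $u\in\operatorname{int}K$ and $y_s=P_Ju+s(u-P_Ju)$ for $0<s\le1$. If $y_s\in\partial K$, some $\xi\in\Lambda$ is orthogonal to $y_s$. It is then orthogonal to $P_Jy_s=P_Ju$, and therefore to $u$, which is impossible. As $y_1=u$, all $y_s$ lie in $\operatorname{int}K$. Letting $s\to0$ gives $P_Ju\in K$. Thus $K$ splits. □

With $x^0,d,C$ as in the lemma, we have $D_{x^0+td}=D_{x^0}(\mathrm{Id}+tC)$. In particular, $x^0+td\in\Omega$ for $|t|\le\frac12$.

**Lemma 2.2.** *Let $C$ be a diagonal matrix that is not Lyapunov-like on $K$.*

(a) *There is $v\in\partial K$ at which $\gamma$ is differentiable and $\langle\nabla\gamma(v),Cv\rangle\ne0$.*

(b) *There are unit vectors $\xi^0\in\partial K^*$ and $k^0$ such that $K\cap(\xi^0)^\perp=\mathbb R_+k^0$ and $\langle\xi^0,Ck^0\rangle\ne0$.*

*Proof.* The superdifferential of $\gamma$ at $v\in\partial K$ is $\Lambda\cap v^\perp$. By [14, Theorem 25.6], it is the closed convex hull of the limits of gradients $\nabla\gamma(y^j)$ with $y^j\to v$. Replacing $y^j$ by $y^j-\gamma(y^j)v^0$, we may take $y^j\in\partial K$. If (a) failed, we would get $\langle\xi,Cv\rangle=0$ for all $v\in\partial K$ and $\xi\in\Lambda\cap v^\perp$, so $C$ would be Lyapunov-like.

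At the point given by (a), $K^*\cap v^\perp$ is the ray spanned by $\nabla\gamma(v)$. Since $C$ is symmetric, it is not Lyapunov-like on $K^*$ either. Applying (a) to $K^*$ gives (b). □

We write $\Pi_L$ for the metric projection onto a closed convex cone $L$. By Moreau's theorem [15], every $y\in\mathbb R^m$ has a unique decomposition
$$y=k-\eta,\qquad k\in L,\quad\eta\in L^*,\quad\langle\eta,k\rangle=0,\tag{2.4}$$
and $\eta=\Pi_{L^*}(-y)$. The function $\operatorname{dist}(\cdot,L)^2$ is of class $C^1$, with value $\|\eta\|^2$ and gradient $-2\eta$ at $y$.

Finally, $\check H^q$ denotes Čech cohomology with integer coefficients, and *shape* is meant in Borsuk's sense [16]. Homotopy equivalent compact metric spaces have the same shape, and the converse holds for compact polyhedra (finite unions of simplices). Spaces of the same shape have isomorphic Čech cohomology. In particular, a compact set with the shape of a point is connected and acyclic. We need the following special case of the Vietoris–Begle theorem [17, Section 6.9] and of Sher's theorem on cell-like maps [18].

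**Theorem 2.1.** ***(Maps with Convex Fibres)*** *Let $X\to Y$ be a continuous surjection between compact subsets of Euclidean spaces, all of whose fibres are convex. Then it induces isomorphisms in Čech cohomology, and $X$ and $Y$ have the same shape.*

## 3. Optimality Conditions

**Theorem 3.1.** ***(Sufficient Conditions)*** *If $K$ splits, then $E^w=\bigcup_{\xi\in\Lambda}S(\xi)$ and $E_0\subset E$.*

*Proof.* The matrix $D_y^{-1}D_x$ in (2.2) maps $K$ onto $K$. Thus $f(y)<_Kf(x)$ implies $Q_x(y-x)\in-\operatorname{int}K$, so $x\notin S(\xi)$ for all $\xi\in\Lambda$. Together with (2.3), this proves the equality.

Likewise, $f(y)-f(x)\in-K\setminus\{0\}$ implies $Q_x(y-x)\in-K\setminus\{0\}$, so $x\notin S(\xi)$ for all $\xi\in\operatorname{ri}\Lambda$. □

**Remark 3.1.** The orthant splits for all denominators, and every cone splits when there is only one block. These two observations cover the cases treated in [9]. Theorem 3.1 also applies, for instance, to products of Lorentz and positive semidefinite cones with one denominator for each factor.

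**Theorem 3.2.** ***(Failure on a Segment)*** *If $K$ does not split, there are affine numerators and a line segment $\Delta\subset\Omega$ such that $E_0\not\subset E^w$ and each of the sets $E_0$, $E$, $E^w$ is disconnected.*

*Proof.* Take $x^0,d,C$ from Lemma 2.1 and $v$ from Lemma 2.2(a). Changing the sign of $d$ if necessary, assume that $\mu:=\langle\nabla\gamma(v),Cv\rangle>0$. Put
$$h_i(x)=g_i(x^0)\,v_i\,\langle d,x-x^0\rangle/\|d\|^2,$$
and identify $x^0+td$ with $t$. Then $f(t)=t(\mathrm{Id}+tC)^{-1}v$, and
$$f(t)-f(s)=(t-s)w(s,t),\qquad f'(t)=w(t,t),$$
where $w(s,t)=(\mathrm{Id}+sC)^{-1}(\mathrm{Id}+tC)^{-1}v$. We have $v\notin-K$ and
$$\gamma(w(s,t))=-\mu(s+t)+o(|s|+|t|).$$
So, for a sufficiently small $\delta>0$ and all $s,t\in\Delta:=[-2\delta,4\delta]$,
$$w(s,t)\notin-K,\qquad w(s,t)\in\operatorname{int}K\ \text{ if }s+t\le-\delta,\qquad w(s,t)\notin K\ \text{ if }s+t\ge\delta .$$

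The first property gives $-2\delta\in E$, and the third gives $4\delta\in E$. The second gives $f(-2\delta)<_Kf(\delta)$, so $\delta\notin E^w$. Hence $E$ and $E^w$ are disconnected.

Since $f'(\delta)\notin K\cup(-K)$, the function $\langle\cdot,f'(\delta)\rangle$ takes both signs on $\Lambda$, and so vanishes somewhere in $\operatorname{ri}\Lambda$. Thus $\delta\in E_0\setminus E^w$. Finally, $f'(-2\delta)$ and $f'(-\delta)$ lie in $\operatorname{int}K$. Hence the left endpoint $-2\delta$ belongs to $E_0$, while the interior point $-\delta$ does not. So $E_0$ is disconnected. □

**Example 3.1.** Let $f(x)=(x,1/x)$, $\Delta=[\frac12,3]$ and $K=\{y\in\mathbb R^2:y_1\ge0,\ y_1+y_2\le0\}$. Here $f(y)\le_Kf(x)$ means that $y\le x$ and $y+1/y\ge x+1/x$. One finds
$$E=\{\tfrac12\}\cup(2,3],\qquad E^w=\{\tfrac12\}\cup[2,3],\qquad E_0=\{\tfrac12\}\cup(1,3].$$

## 4. Connectedness of the Efficient Solution Sets

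Fix $\xi^1\in\operatorname{ri}\Lambda$. In this section and the next, we approximate $\Lambda$ by the compact convex sets
$$\Lambda_j=(1-\tfrac1j)\Lambda+\tfrac1j\xi^1\subset\operatorname{ri}\Lambda\qquad(j\ge2).\tag{4.1}$$

**Theorem 4.1.** ***(Sufficient Condition for Connectedness)*** *Suppose that $K$ splits and $\Delta$ is compact. Then:*

(a) *$E^w$ is compact and has the shape of a point;*

(b) *$E_0$ is connected, and $f(E_0)$ is dense in $f(E)$;*

(c) *$E$ is connected.*

*Proof.* Put $\Phi(x,y)=\big(g_i(x)h_i(y)-h_i(x)g_i(y)\big)_{i=1}^m$. This map is affine in each variable and satisfies $\Phi(y,x)=-\Phi(x,y)$. By (2.2),
$$\Phi(x,y)=D_xD_y\big(f(y)-f(x)\big)=D_x^2Q_x(y-x).\tag{4.2}$$
Let
$$T(\xi)=\{x\in\Delta:\langle\xi,\Phi(x,y)\rangle\ge0\ \ \forall y\in\Delta\}.$$
Then $x\in T(\xi)$ if and only if $x\in S(D_x^2\xi)$. Since $D_x^2$ maps $K^*$ onto itself, Theorem 3.1 gives $E^w=T(\Lambda)$, and also $E_0=T(\operatorname{ri}\Lambda)$.

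Each $T(\xi)$ is convex. It is nonempty because a variational inequality with a continuous operator on a nonempty compact convex set has a solution [19, Chapter I, Theorem 3.1]. The graph of $T$ over $\Lambda$ is compact, so $T$ is upper semicontinuous.

(a) The graph of $T$ projects onto $\Lambda$ and onto $E^w$, in both cases with convex fibres. Apply Theorem 2.1 twice.

(b) An upper semicontinuous map with nonempty connected values sends connected sets to connected sets [4]. Hence $E_0$ is connected.

Let $\bar x\in E$. By Kakutani's theorem, the map
$$(\xi,x)\mapsto\Big(\operatorname*{argmax}_{\eta\in\Lambda_j}\langle\eta,\Phi(\bar x,x)\rangle\Big)\times T(\xi)$$
has a fixed point $(\xi_j,x_j)\in\Lambda_j\times\Delta$. Then $x_j\in E_0$, and for all $\eta\in\Lambda_j$,
$$\langle\eta,\Phi(\bar x,x_j)\rangle\le\langle\xi_j,\Phi(\bar x,x_j)\rangle=-\langle\xi_j,\Phi(x_j,\bar x)\rangle\le0 .$$
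A cluster point $x^*$ of $(x_j)$ therefore satisfies $\Phi(\bar x,x^*)\in-K$. By (4.2), $f(x^*)\le_Kf(\bar x)$, so $f(x^*)=f(\bar x)$. This proves the density.

(c) By (b), $f(E)$ is connected. Since $E=\Delta\cap f^{-1}(f(E))$ and $\Delta$ is compact, $f:E\to f(E)$ is a closed surjection. Its fibres are connected, so a partition of $E$ into two nonempty relatively closed sets would induce such a partition of $f(E)$. Hence $E$ is connected. □

**Remark 4.1.** Assertion (a) cannot be strengthened to contractibility. Let $A$ be the closure of $\{(\cos s,\sin s,\sin\frac1s):0<s\le\frac\pi2\}$. For $\Delta=\operatorname{conv}A$, $f(x)=(-x_1,-x_2)$ and $K=\mathbb R^2_+$, we have $E^w=A$, which is not pathwise connected.

**Theorem 4.2.** ***(Characterization)*** *Fix $K$ and $g_1,\dots,g_m$. The following are equivalent, where* (b)–(f) *are required for all affine numerators:*

(a) *$K$ splits;*

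(b) *$E^w=\bigcup_{\xi\in\Lambda}S(\xi)$ for every closed convex $\Delta\subset\Omega$;*

(c) *$E_0\subset E$ for every closed convex $\Delta\subset\Omega$;*

(d) *$E^w$ is connected for every compact convex $\Delta\subset\Omega$;*

(e) *$E_0$ is connected for every compact convex $\Delta\subset\Omega$;*

(f) *$E$ is connected for every compact convex $\Delta\subset\Omega$.*

*Proof.* By Theorems 3.1 and 4.1, (a) implies the other assertions. By Theorem 3.2, each of them implies (a). □

**Corollary 4.1.** *Any one of* (b)–(f) *holds for all linear fractional criteria if and only if $K=\{y:\sigma_iy_i\ge0\ \forall i\}$ for some $\sigma\in\{-1,1\}^m$.*

*Proof.* These cones always split. For $g_i(x)=1+ix_1$ all blocks are singletons, so a cone that splits is a product of half-lines. □

Assertions (b)–(e) correspond to Questions 1–4 of [9]. Each question thus has a negative answer, and splitting is the weakest assumption on the cone and the denominators that restores the conclusion.

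## 5. Topological Types of the Efficient Solution Sets

We begin with a restriction that holds for every ordering cone.

**Proposition 5.1.** *If $\Delta$ is compact, then $E^w$ has the shape of a nonempty compact subset of $\mathbb R^{m-1}$.*

*Proof.* The set $E^w$ is nonempty and compact. By Theorem 2.1 it has the shape of $f(E^w)$. Two distinct points of $f(E^w)$ cannot differ by a multiple of $v^0$, so $f(E^w)$ embeds in $\mathbb R^m/\mathbb Rv^0$. □

For the rest of the section, *suppose that $K$ does not split*. In particular, $m\ge2$. Take $x^0,d,C$ from Lemma 2.1 and $\xi^0,k^0$ from Lemma 2.2(b). Choose the sign of $d$ so that $\langle\xi^0,Ck^0\rangle>0$. We keep the denominators, add variables $u\in\mathbb R^m$, and set
$$f_i(x,u)=\frac{g_i(x^0)\,u_i}{g_i(x)}\qquad(i=1,\dots,m).\tag{5.1}$$
All constraint sets will lie in $\{(x^0+td,u):|t|\le\frac12\}$, which we identify with $H=[-\frac12,\frac12]\times\mathbb R^m$. From now on $x=(t,u)$ denotes a point of $H$, and
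$$f(t,u)=(\mathrm{Id}+tC)^{-1}u .$$
The matrices $C_t=(\mathrm{Id}+tC)^{-1}C$ satisfy
$$\|C_t\|\le2,\qquad\|C_t-C_s\|\le4|t-s|\qquad(|s|,|t|\le\tfrac12).\tag{5.2}$$
Define
$$p(\xi,t,k)=\big(t,(\mathrm{Id}+tC)(k-\xi)\big),\qquad\text{so that}\qquad f(p(\xi,t,k))=k-\xi .$$

Let $L\subset\mathbb R^m$ be any ordering cone, and let $N\subset\mathbb R^m\times[0,\frac12]$ be compact. Put $\Sigma_L=\{\xi\in L^*:\|\xi\|=1\}$ and
$$F_L(\xi,t)=\{k\in L:\ \|k\|\le1,\ \langle\xi,k\rangle=0,\ \langle\xi,C_tk\rangle=24t\}.$$
Call a triple $(\xi,t,k)$ with $\xi\in\Sigma_L$ *admissible* for $(L,N)$ if either $(t,k)=(0,0)$, or $(\xi,t)\in N$ and $k\in F_L(\xi,t)$. In both cases $k\in F_L(\xi,t)$. The admissible triples form a compact set, and for fixed $(\xi,t)$ the corresponding vectors $k$ form a convex set. Define the compact sets
$$\Gamma(L,N)=\{p(\xi,t,k):(\xi,t,k)\text{ admissible}\},\qquad\Delta(L,N)=\operatorname{conv}\Gamma(L,N).$$

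The map $f$ sends $\Gamma(L,N)$ into the hypersurface at distance one from $L$. The equation linking $t$ to $k$ makes the images of chords bend to the inner side of this hypersurface, as we now show.

**Lemma 5.1.** *For all $x\in\Delta(L,N)$ and $\xi\in\Sigma_L$, one has $\langle\xi,f(x)\rangle\ge-1$. Equality holds if and only if $x=p(\xi,t,k)$ for an admissible triple with this same $\xi$.*

*Proof.* Write $x=\sum_l\lambda_l\,p(\xi_l,t_l,k_l)$ with admissible triples, $\lambda_l>0$ and $\sum_l\lambda_l=1$. Put
$$t=\sum_l\lambda_lt_l,\qquad\tau_l=t_l-t,\qquad y_l=k_l-\xi_l,\qquad e_l=\|\xi-\xi_l\| .$$
Since $(\mathrm{Id}+tC)^{-1}(\mathrm{Id}+t_lC)=\mathrm{Id}+\tau_lC_t$, we have
$$f(x)=\sum_l\lambda_l\,(y_l+\tau_lC_ty_l).\tag{5.3}$$
As $\langle\xi,k_l\rangle\ge0$,
$$\langle\xi,y_l\rangle+1\ge1-\langle\xi,\xi_l\rangle=\tfrac12e_l^2 .$$
Next, the equation $\langle\xi_l,C_{t_l}k_l\rangle=24t_l$ gives
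$$\langle\xi,C_ty_l\rangle=24t_l-\langle\xi,C_t\xi\rangle+r_l,$$
where
$$r_l=\langle\xi-\xi_l,C_tk_l\rangle+\langle\xi_l,(C_t-C_{t_l})k_l\rangle+\langle\xi,C_t(\xi-\xi_l)\rangle .$$
By (5.2), $|r_l|\le4e_l+4|\tau_l|$. Note that $\sum_l\lambda_l\tau_l=0$ and $\sum_l\lambda_l\tau_lt_l=\sum_l\lambda_l\tau_l^2$. Hence (5.3) yields
$$\langle\xi,f(x)\rangle+1\ \ge\ \sum_l\lambda_l\big(\tfrac12e_l^2-4e_l|\tau_l|+20\tau_l^2\big)\ \ge\ \sum_l\lambda_l\big(\tfrac14e_l^2+4\tau_l^2\big).$$
The last step uses $(\frac12e_l-4|\tau_l|)^2\ge0$. This proves the inequality.

Equality forces $\xi_l=\xi$ and $t_l=t$ for all $l$. Then $x=p(\xi,t,\sum_l\lambda_lk_l)$, and this triple is admissible. Conversely, $\langle\xi,k-\xi\rangle=-1$ for every admissible triple $(\xi,t,k)$. □

**Lemma 5.2.** *One has $E^w(\Delta(K,N))=\Gamma(K,N)$. Moreover, for each $x\in\Delta(K,N)\setminus\Gamma(K,N)$ there is $\eta\in\Sigma_K$ with $f(p(\eta,0,0))<_Kf(x)$.*

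*Proof.* By Lemma 5.1, each point of $\Gamma(K,N)$ minimizes $\langle\xi,f\rangle$ over $\Delta(K,N)$ for some $\xi\in\Sigma_K$. It is therefore weakly efficient.

Let $x\in\Delta(K,N)\setminus\Gamma(K,N)$, and put $\rho(y)=\min_{\xi\in\Sigma_K}\langle\xi,y\rangle$. Lemma 5.1 gives $\rho(f(x))>-1$, so $\rho(f(x)-sv^0)=-1$ for some $s>0$. Decompose $f(x)-sv^0=k-\eta$ as in (2.4) with $L=K$. Then $\eta\ne0$, and $\rho(k-\eta)=-\|\eta\|$, the minimum being attained at $\eta/\|\eta\|$. Thus $\eta\in\Sigma_K$ and
$$f(x)-f(p(\eta,0,0))=f(x)+\eta=k+sv^0\in\operatorname{int}K .\qquad\square$$

To recover the parameters of a point of $\Gamma(K,N)$, we use the continuous map
$$\pi(t,u)=\big(\Pi_{K^*}(-f(t,u)),\,t\big).$$
By the uniqueness in (2.4),
$$\pi(p(\xi,t,k))=(\xi,t)\qquad\text{whenever }\xi\in K^*,\ k\in K\cap\xi^\perp.\tag{5.4}$$

The set $\Sigma_K$ is homeomorphic to a closed $(m-1)$-ball, with boundary sphere $\Sigma_K\cap\partial K^*$. As $\xi\to\xi^0$ in this sphere, the unit vectors of $K\cap\xi^\perp$ converge to $k^0$. Hence there are $\delta\in(0,\frac12)$ and a neighborhood $U$ of $\xi^0$ in the sphere, homeomorphic to $[-1,1]^{m-2}$ (a point if $m=2$), such that
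$$\langle\xi,C_tk\rangle>24\delta\|k\|\qquad\big(\xi\in U,\ t\in[0,\delta],\ 0\ne k\in K\cap\xi^\perp\big).\tag{5.5}$$
For $(\xi,t)\in U\times[0,\delta]$, the set $F_K(\xi,t)$ is nonempty, since it contains $24tk/\langle\xi,C_tk\rangle$ for each such $k$. It is a singleton if $K\cap\xi^\perp$ is a ray.

We call $K$ *strictly convex* if all its nonzero proper faces are rays.

**Theorem 5.1.** ***(Realization of All Possible Shapes)*** *Suppose that $K$ does not split, and let $f$ be given by* (5.1). *Let $Z\subset\mathbb R^{m-1}$ be nonempty and compact.*

(a) *There is a compact convex set $\Delta\subset H$ such that $E^w$ has the shape of $Z$.*

(b) *If $K$ is semialgebraic or strictly convex, then $\Delta$ can be chosen so that $E^w$ is homeomorphic to $Z$ with a closed $(m-1)$-ball attached at one point. In particular, $E^w$ is homotopy equivalent to $Z$.*

*Proof.* Write the points of $\mathbb R^{m-1}$ as $(w,s)\in\mathbb R^{m-2}\times\mathbb R$. Translate $Z$ so that $0\in Z\subset\{s\ge0\}$, apply the homeomorphism $(w,s)\mapsto(w,s+\|w\|)$, and rescale. In this way we identify $Z$ with a subset of $U\times[0,\delta]$ having exactly one point with $t=0$. Then
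$$X=(\Sigma_K\times\{0\})\cup Z$$
is $Z$ with a ball attached at one point, and it deformation retracts onto $Z$.

Take $\Delta=\Delta(K,Z)$. By Lemma 5.2, $E^w=\Gamma(K,Z)$. By (5.4) and (5.5), $\pi$ maps $E^w$ onto $X$. Each fibre is a point or an affine image of some $F_K(\xi,t)$, and so is convex. Theorem 2.1 proves (a).

For (b), it suffices to arrange that $K\cap\xi^\perp$ is a ray for every $\xi\in U$, because $\pi:E^w\to X$ is then a continuous bijection of compact sets. This is automatic if $K$ is strictly convex. If $K$ is semialgebraic, so is $\partial K^*$. By stratification [20, Chapter 9], $\partial K^*$ is a $C^1$ hypersurface on a dense relatively open subset, and there $K\cap\xi^\perp$ is a ray. Replace $U$ at the outset by a smaller cube in that subset. This preserves (5.5). □

**Example 5.1.** Let $K\subset\mathbb R^2$ be any ordering cone other than the four quadrants. By Theorem 5.1(b), some bicriteria problem on a compact convex subset of $\mathbb R^3$ has $E^w$ homeomorphic to a Cantor set with an arc attached. For the Lorentz cone in $\mathbb R^3$, one obtains a Sierpiński carpet with a disc attached.

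To treat the efficient set and polyhedral constraints, we need an approximation lemma.

**Lemma 5.3.** *Let $\Delta\subset H$ be compact and convex, let $Z$ be a compact subset of a Euclidean space, and let $\iota:Z\to\Delta$ be continuous. Suppose that each $\bar x\in\iota(Z)$ has the following properties:*

(i) *$\bar x$ is the only $x\in\Delta$ with $f(x)\le_Kf(\bar x)$;*

(ii) *$\bar x\notin S(\xi)$ for all $\xi\in\Lambda\cap\partial K^*$.*

*Then, for every $\varepsilon>0$, there are a polytope $P\subset\Delta$ within Hausdorff distance $\varepsilon$ of $\Delta$ and a compact set $G\subset Z\times E(P)$ such that the projection $G\to Z$ is onto with convex fibres, and $\|x-\iota(z)\|<\varepsilon$ for all $(z,x)\in G$.*

*Proof.* Take polytopes $P_\nu\subset\Delta$ converging to $\Delta$, and put
$$s_\nu(z)=\max_{x\in P_\nu}\gamma\big(f(\iota(z))-f(x)\big),\qquad y_\nu(z)=f(\iota(z))-s_\nu(z)v^0 .$$
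By (i), the corresponding maximum over $\Delta$ is zero. So the continuous functions $s_\nu$ tend to zero uniformly. By construction,
$$\max_{x\in P_\nu}\gamma\big(y_\nu(z)-f(x)\big)=0.\tag{5.6}$$
Hence the compact set
$$G_\nu=\{(z,x)\in Z\times P_\nu:f(x)\le_Ky_\nu(z)\}$$
projects onto $Z$. By (i) and compactness, $\max_{G_\nu}\|x-\iota(z)\|\to0$.

We claim that $f(x)=y_\nu(z)$ on $G_\nu$ for large $\nu$. Suppose that $(z,x)\in G_\nu$ and $k:=y_\nu(z)-f(x)\neq0$. If $Q_x(x'-x)=k-e$ with $x'\in P_\nu$ and $e\in\operatorname{int}K$, then for small $\lambda>0$,
$$f(x+\lambda(x'-x))-y_\nu(z)=-(1-\lambda)k-\lambda(e+o(1))\in-\operatorname{int}K,$$
contrary to (5.6). So the convex sets $Q_x(P_\nu-x)$ and $k-\operatorname{int}K$ are disjoint. Separating them gives $\xi\in\Lambda$ with
$$\langle\xi,Q_x(x'-x)\rangle\ge\langle\xi,k\rangle\ge0\qquad\forall x'\in P_\nu .$$
Taking $x'=x$ shows that $\langle\xi,k\rangle=0$, so $\xi\in\partial K^*$. If this happened for infinitely many $\nu$, passing to the limit along a subsequence would contradict (ii). The claim follows.

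For large $\nu$, the fibres of $G_\nu\to Z$ are therefore fibres of $f|_{P_\nu}$, which are convex. If $(z,x)\in G_\nu$ and $x'\in P_\nu$ satisfies $f(x')\le_Kf(x)$, then $(z,x')\in G_\nu$, and so $f(x')=f(x)$. Thus $x\in E(P_\nu)$. □

**Theorem 5.2.** ***(Solution Sets over Polytopes)*** *Suppose that $K$ does not split, and let $f$ be given by* (5.1). *For every nonempty compact polyhedron $Z\subset\mathbb R^{m-1}$, there is a polytope $P\subset H$ such that, for all $q\ge0$, the group $\check H^q(Z)$ is a direct summand of both $\check H^q(E(P))$ and $\check H^q(E^w(P))$.*

*Proof.* Identify $Z$ with a homeomorphic copy in $U\times[\frac\delta2,\delta]$. A compact polyhedron is an absolute neighborhood retract, so there is a retraction $r:O\to Z$ of an open set $O\subset\mathbb R^m\times(\frac\delta4,\frac12)$. Extend $r$ by a constant to the open set $O'=O\cup\{(\xi,t):t<\frac\delta4\}$. Let $N\subset O$ be a compact neighborhood of $Z$ in $\mathbb R^{m+1}$.

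STEP 1: *Enlarging the cone.* Let $K_j$ be the ordering cone whose dual is generated by the set $\Lambda_j$ in (4.1), and put $\Delta_j=\Delta(K_j,N)$. Efficiency will still refer to $K$. We have $K_j^*\setminus\{0\}\subset\operatorname{int}K^*$. Moreover, every cluster point of a sequence $k_j\in K_j$ lies in $K$, and $\Pi_{K_j^*}$ tends to the identity uniformly on $\Sigma_K$. For large $j$, define
$$\theta_j(\xi)=\frac{\Pi_{K_j^*}\xi}{\|\Pi_{K_j^*}\xi\|}\quad(\xi\in\Sigma_K),\qquad w_j(\xi)=\frac{\Pi_{K_j^*}\xi-\xi}{\|\Pi_{K_j^*}\xi-\xi\|}\quad(\xi\in U).$$
The second map is well defined because $U\cap K_j^*=\emptyset$. Both maps are continuous, and $w_j(\xi)\in K_j\cap\theta_j(\xi)^\perp$ by (2.4).

If $\xi_j\to\xi$ in $U$, every cluster point of $w_j(\xi_j)$ is a unit vector in $K\cap\xi^\perp$. So (5.5) and compactness give $\langle\theta_j(\xi),C_tw_j(\xi)\rangle>24\delta$ on $U\times[0,\delta]$ for large $j$. For $(\xi,t)\in Z$, set
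$$\kappa_j(\xi,t)=\frac{24t\,w_j(\xi)}{\langle\theta_j(\xi),C_tw_j(\xi)\rangle},\qquad\iota_j(\xi,t)=p\big(\theta_j(\xi),t,\kappa_j(\xi,t)\big).$$
For large $j$ we have $\|\kappa_j\|<1$ and $(\theta_j(\xi),t)\in\operatorname{int}N$ on $Z$. Hence $\iota_j$ maps $Z$ continuously into $\Gamma(K_j,N)$. The same cluster point argument, together with (5.4), shows that
$$\pi\circ\iota_j\to\mathrm{id}_Z\quad\text{uniformly}.\tag{5.7}$$

STEP 2: *Lemma 5.3 applies to $\Delta_j$ and $\iota_j$.* If $\|\zeta\|=1$ and $\|\kappa\|\le1$, then by (5.2) the map $t\mapsto\langle\zeta,C_t\kappa\rangle/24$ is a contraction of $[-\frac12,\frac12]$ with constant $\frac16$. Its unique fixed point $t(\zeta,\kappa)$ depends continuously on $(\zeta,\kappa)$.

Let $\bar x=p(\zeta,t,\kappa)\in\iota_j(Z)$, with the triple from Step 1, and let $\bar y=f(\bar x)=\kappa-\zeta$. Suppose that $x\in\Delta_j$ and $f(x)\le_K\bar y$. Lemma 5.1 gives $\langle\zeta,f(x)\rangle\ge-1=\langle\zeta,\bar y\rangle$. As $\zeta\in\operatorname{int}K^*$, it follows that $f(x)=\bar y$. By the equality case of Lemma 5.1, $x=p(\zeta,t',\kappa')$ for an admissible triple. Then $\kappa'=\kappa$ and $t'=t(\zeta,\kappa)=t$. This proves (i).

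The set $M=\{y:\operatorname{dist}(y,K_j)=1\}$ is a $C^1$ hypersurface with normal $\zeta$ at $\bar y$. For $y\in M$ near $\bar y$, write $y=\kappa'-\zeta'$ as in (2.4) with $L=K_j$. Since $\|\kappa\|<1$ and $(\zeta,t)\in\operatorname{int}N$, the triple $(\zeta',t(\zeta',\kappa'),\kappa')$ is admissible. It gives a point $x_y\in\Delta_j$ with $f(x_y)=y$, and $x_y\to\bar x$ as $y\to\bar y$. By (2.2),
$$Q_{\bar x}(x_y-\bar x)=y-\bar y+o(\|y-\bar y\|).$$
If $\bar x\in S(\xi)$ with $\xi\in\Lambda$, then $\xi$ has nonnegative scalar product with every tangent vector of $M$ at $\bar y$. So $\xi$ is a multiple of $\zeta$, necessarily a positive one, and $\xi\in\operatorname{int}K^*$. This proves (ii).

Let $P_j$ and $G_j$ be given by Lemma 5.3 with $\varepsilon=1/j$.

STEP 3: *$\pi(E^w(P_j))\subset O'$ for large $j$.* The sets $\Delta_j$ are uniformly bounded, and $\pi(\Gamma(K,N))\subset O'$. So it suffices to show that every limit $x$ of points $x_j\in E^w(P_j)$, taken along a subsequence, lies in $\Gamma(K,N)$.

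Limits of triples admissible for $(K_j,N)$ are admissible for $(K,N)$. By Carathéodory's theorem, $x\in\Delta(K,N)$. If $x\notin\Gamma(K,N)$, Lemma 5.2 gives $\eta\in\Sigma_K$ with $f(p(\eta,0,0))<_Kf(x)$. The point $p(\eta,0,0)$ is the limit of $p(\theta_j(\eta),0,0)\in\Delta_j$, and hence of some points $x_j'\in P_j$. Then $f(x_j')<_Kf(x_j)$ for large $j$ in the subsequence, a contradiction.

STEP 4: *Conclusion.* By (5.7) and Lemma 5.3, $\max_{(z,x)\in G_j}\|\pi(x)-z\|\to0$. Fix $j$ so large that Step 3 applies and the segment $[z,\pi(x)]$ lies in $O$ for all $(z,x)\in G_j$. Consider the composition
$$G_j\longrightarrow E(P_j)\hookrightarrow E^w(P_j)\xrightarrow{\ r\circ\pi\ }Z,$$
where the first map is $(z,x)\mapsto x$. It is homotopic to the projection $G_j\to Z$ through the maps $(z,x)\mapsto r((1-s)z+s\pi(x))$. By Theorem 2.1 it induces isomorphisms $\check H^q(Z)\to\check H^q(G_j)$. These factor through $\check H^q(E^w(P_j))$ and $\check H^q(E(P_j))$, which proves the theorem with $P=P_j$. □

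**Remark 5.1.** Keep the nonsplitting cone $K$ and the objective map (5.1) fixed. Over polytopes of dimension at most $m+1$, both solution sets can have arbitrarily many components and arbitrarily large Čech Betti numbers in each degree $q\le m-2$.

## 6. Conclusions and Topics for Further Investigations

For a given ordering cone and given denominators, splitting decides whether the sufficient optimality conditions and the connectedness theorems of [9] hold for all numerators and all constraint sets considered there. For compact constraint sets, and with $m$ additional variables allowed, there is no intermediate behavior. Either $E^w$ always has the shape of a point, or it takes every shape permitted by Proposition 5.1.

The following questions are not settled here.

**Question 1.** *Theorem 5.2 gives only direct summands in cohomology. If $K$ does not split, is every nonempty compact polyhedron in $\mathbb R^{m-1}$ homotopy equivalent to the efficient set over some polytope?*

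**Question 2.** *Can shape be replaced by homotopy type in Theorem 5.1(a) for every cone that does not split?*

**Question 3.** *Can the constraint sets in Theorem 5.1 be chosen of dimension at most $m$?*
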